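# Wolfe's algorithm on the polytopes of the fast projection method: long paths and a threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *The fast projection method of d'Alessandro and Dalla Mora takes at most $n$ steps on a class of linear images of the cross-polytope in $R^n$, namely those whose inverse Gram matrix has diagonal dominance ratio at most 1. It is shown that on this class Wolfe's algorithm, with its original rules and in exact arithmetic, can take $(n-4)^2/8$ major cycles, and never takes more than $O(n^{29})$, whatever the data. If the ratio may be as large as any fixed number above 1, the algorithm can take exponentially many cycles.*

**Keywords:** Nearest point problem; Wolfe's algorithm; lower bounds.

**Résumé.** — *Sur les polytopes de la méthode de projection rapide, l'algorithme de Wolfe, avec ses règles originales et en arithmétique exacte, peut demander un nombre quadratique de cycles, mais jamais plus d'un polynôme en la dimension. Pour toute borne fixe supérieure à 1 sur le rapport de dominance diagonale, ce nombre peut être exponentiel.*

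**Mots clés :** Point le plus proche ; algorithme de Wolfe ; bornes inférieures.

## 1. INTRODUCTION

In [1] a point of $R^n$ is projected in at most $n$ steps onto any polytope of a class $\mathcal P$. Planar examples given there show that Wolfe's algorithm [2] follows a different path, but the advantage of the new method is attributed mainly to its simpler computations. This paper examines how far that comparison can be strengthened.

The paths can differ in length by a factor of order $n$ (Theorem 2). They cannot differ by more than a polynomial in $n$ (Theorem 4). An arbitrarily small relaxation of the inequality that characterizes $\mathcal P$ makes Wolfe's path exponentially long (Theorem 3).

On unrestricted polytopes, exponential examples were given in [3] for another insertion rule and in [4] for Wolfe's own rule. The point of Theorem 3 is that such examples occur arbitrarily near $\mathcal P$. The upper bounds of [5], [6] depend on the accuracy and on the size or conditioning of the polytope, whereas the bound proved here depends on $n$ alone. A related result is Ye's bound [7] for Dantzig's rule on Markov decision problems with fixed discount. The class $\mathcal P$ provides no discount, and the symmetry of the Gram matrix is used instead.

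## 2. POLYTOPES AND DOMINANCE

Let $T$ be a nonsingular $n\times n$ matrix and $P=\{y:\|Ty\|_1\le1\}$. The vertices of $P$ are $\pm v_i$, where $v_i=T^{-1}e_i$. Such a polytope belongs to $\mathcal P$ if every proper face has a nonzero normal in the cone generated by its vertices. (The cube, also mentioned in [1], is not of this form for $n\ge3$ and is not considered.)

The *dominance ratio* of $P$ is

$$\rho(P)=\max_i\sum_{j\ne i}|M_{ij}|/M_{ii},\qquad M=TT^*.$$

Let $x$ be the point to be projected. To a point $y$ associate $z=Ty$ and $u_i=(x-y,v_i)$. Then

$$Mu+z=Tx.\tag{1}$$

Wolfe's algorithm maintains a *corral*: an affinely independent set $V$ of vertices such that the projection $y$ of $x$ onto its affine hull has positive barycentric weights. The number $(x-y,v)$ has the same value $\lambda$ for all $v\in V$. The *violation* of the vertex $sv_i$, where $s=\pm1$, is

$$\nu_{i,s}=su_i-\lambda .$$

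The largest violation is $\delta=\|u\|_\infty-\lambda$.

The algorithm starts at a vertex nearest to $x$ and stops when $\delta=0$. A (major) *cycle* adds to $V$ a vertex of largest violation. The point $y$ then moves toward the projection of $x$ onto the affine hull of $V$ as far as its weights remain nonnegative, and vertices whose weights have fallen to zero are dropped. Such moves are repeated until a corral is reached. Arithmetic is exact and ties are broken arbitrarily.

Suppose now that $\rho(P)\le1$. Form a graph on the indices and one extra node $o$, with edge weights

$$c_{ij}=|M_{ij}|,\qquad c_{io}=M_{ii}-\sum_{j\ne i}|M_{ij}|.$$

It has at most $n^2$ edges. Every vector is given the value zero at $o$. For suitable signs $\epsilon_{ij}$,

$$(f,Mg)=\sum_{\rm edges}c_{ij}(f_i+\epsilon_{ij}f_j)(g_i+\epsilon_{ij}g_j).\tag{2}$$

Put $E(f)=(f,Mf)$ and $(\Delta f)_i=\sum_jc_{ij}(f_i-f_j)$, the sum including $j=o$.

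A *cut* of $g\neq0$ is obtained by choosing $\theta\in[0,\|g\|_\infty)$ and setting $\chi_i=\operatorname{sign}g_i$ if $|g_i|>\theta$, and $\chi_i=0$ otherwise. Its *width* is $\min\{|g_i|:\chi_i\ne0\}-\theta$. Some cut has width at least $\|g\|_\infty/n$.

The *extension* of values prescribed on a set of indices is the vector $f$ that takes those values and minimizes $E$. Equivalently, $Mf$ vanishes off that set. Given signs $s_i$ on a set $S$, let $\eta$ be their extension. Given also $k\notin S$ and a sign $\sigma$, let $h$ be the extension of the values $\sigma$ at $k$ and $0$ on $S$.

**LEMMA 1:** *Assume $\rho(P)\le1$.*

(i) *If $\chi$ is a cut of $g$ of width $d$, then $(\chi,Mg)\ge dE(\chi)>0$. Moreover $|(\chi,Mf)|\le2\|f\|_\infty E(\chi)$ for every $f$.*

(ii) *If $g\ne0$, some $i$ satisfies $|g_i|=\|g\|_\infty$ and $g_i(Mg)_i>0$.*

(iii) *$\|\eta\|_\infty\le1$, $\|h\|_\infty=1$, $\sigma(Mh)_k=E(h)$ and $\|Mh\|_1\le2E(h)$.*

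(iv) *If $i\in S$, $|f_i|=1$ and $f$ vanishes on $S\setminus\{i\}$, then $0\le s_i(M\eta)_i\le2E(f)$.*

(v) *$(\Delta|h|)_k\le E(h)$, and $(\Delta|h|)_i\le-|(Mh)_i|$ for $i\neq k$.*

*Proof:* The weak inequalities in (i) hold term by term in (2), and $M$ is positive definite. The cut supported on the entries of largest modulus gives (ii). By (ii), an extension attains its largest modulus on the prescribed set.

Since $h$ vanishes on $S$ and $M\eta$ vanishes off $S$, one has $(\eta,Mh)=0$. Choosing the signs $s_i$ to be those of $(Mh)_i$ gives $\sum_S|(Mh)_i|\le|(Mh)_k|=E(h)$, and (iii) follows.

The lower bound in (iv) follows from dominance and $\|\eta\|_\infty\le1$. For the upper bound, let $h'$ extend the values $s_i$ at $i$ and $0$ on $S\setminus\{i\}$. Then $s_i(M\eta)_i=(\eta,Mh')\le2E(h')\le2E(f)$.

Finally, (v) is the triangle inequality in each row of $Mh$, because for $i\ne k$ either $h_i=0$ or $(Mh)_i=0$. ◁

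The next statement is essentially the known link between diagonal dominance and the positive cone condition of least angle regression (*see* [8], [9]).

**THEOREM 1:** *$P$ belongs to $\mathcal P$ if and only if $\rho(P)\le1$.*

*Proof:* The vector $T^*f$ has inner products $f_i$ with the $v_i$, and coordinates $Mf$ in the base $\{v_i\}$. The maximal face with sign vector $s$ has normal $T^*s$. Membership in $\mathcal P$ therefore requires $s_i(Ms)_i\ge0$ for all $i$ and $s$, which is dominance. Conversely, by Lemma 1, $T^*\eta$ is the required normal to the face with vertices $s_iv_i$, $i\in S$. ◁

## 3. LONG PATHS

The examples use widely separated scales, a device familiar since [10]. In this section the indices are $0,\dots,n-1$. Choose numbers $d_j>0$, with $d_0=1$, and affine functions

$$f_j(u)=\beta_j+\sum_{i<j}a_{ji}u_i .$$

Set $L=I-(a_{ji})$, $D=\operatorname{diag}(d_j)$, $T=L^*D^{1/2}$ and $x=D^{1/2}\beta$. In terms of the scaled weights $\zeta_j=z_j/d_j$, equation (1) reads

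$$\zeta_j=f_j-u_j-\sum_{k>j}a_{kj}\frac{d_k}{d_j}(f_k-u_k).$$

The $d_j$ will depend on a parameter $\theta\to0$, in such a way that $d_k/d_j\to0$ whenever $a_{kj}\ne0$. Row $j$ of $M$, divided by $d_j$, then tends to row $j$ of $L$. Hence

$$\rho(P)\to\max_j\sum_i|a_{ji}|.\tag{3}$$

For $0\in S$, the equations for the projection onto the affine hull of $\{v_i:i\in S\}$ tend to

$$\zeta=f(u)-u,\qquad u_i=\lambda\ \ (i\in S),\qquad \zeta_i=0\ \ (i\notin S),\qquad \sum_i(\lim d_i)\zeta_i=1.\tag{4}$$

In both examples this system is nonsingular. Any finite collection of strict inequalities verified for (4) therefore holds for all small $\theta>0$.

**THEOREM 2:** *For every $n\ge5$ and $0<\rho\le1$ there are $P\in\mathcal P$ with $\rho(P)<\rho$, and $x\notin P$, for which Wolfe's algorithm takes at least $(n-4)^2/8$ cycles.*

*Proof:* Let $m=\lfloor n/4\rfloor$ and $p=2m+1$. Call the indices $0,\dots,p$ *sources* and the others *leaves*. For a small $\varepsilon>0$ and $1\le i\le p$ put

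$$f_i=1+\varepsilon^{2i},\qquad d_i=\begin{cases}\varepsilon^{-(i+1)/2}&i\text{ odd},\\ 1&i\text{ even},\end{cases}$$

and let $f_0=2-\sum_{i=1}^pd_i\varepsilon^{2i}$. For every leaf $j$ put

$$d_j=\theta,\qquad f_j=1-c\sum_{i=1}^p(u_i-1),\qquad c=\frac{\rho}{2p}.$$

First $\varepsilon$ is fixed, and then $\theta$ is taken small. By (3), $\rho(P)\to\rho/2$. Also $x\notin P$, since $(Tx)_0=f_0>1$.

For a source, $\|x-sv_i\|^2-\|x\|^2=1/d_i-2sf_i$. This is least at $v_0$. The vertices of the leaves tend to infinity, so the algorithm starts at $v_0$.

Suppose that $S$ consists of the sources $0,\dots,k$, with $k<p$, and of any set of leaves. Then (4) gives $\lambda=1-\mu_k$, where

$$\mu_k=\frac{\sum_{k<i\le p}d_i\varepsilon^{2i}}{\sum_{i\le k}d_i}.$$

Thus $\mu_k\sim\varepsilon^{2k+1}$ for even $k$, and $\mu_k=O(\varepsilon^{2k+3})$ for odd $k$. The sources in $S$ have positive weights, so none is dropped. All $u_i$ are near 1, so no $-v_i$ enters. Among the remaining sources the largest $u_i$ is $u_{k+1}=1+\varepsilon^{2k+2}$. For every leaf,

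$$f_j=1+c\Big(k\mu_k-\sum_{k<i\le p}\varepsilon^{2i}\Big).$$

If $k=0$, then $f_j<1$, and source 1 enters.

If $k$ is odd, then $f_j<\lambda$. Every leaf in $S$ has negative weight in the affine projection, so all leaves are dropped in the cycle in which source $k$ enters. Source $k+1$ enters next.

If $k\ge2$ is even, then $f_j>u_{k+1}>\lambda$. All leaves therefore enter, one per cycle and with positive weights, before source $k+1$.

This last case occurs $m$ times, which gives at least $m(n-2m-2)\ge(n-4)^2/8$ cycles. ◁

**THEOREM 3:** *Let $\rho>1$, let $k$ be the least integer with $\rho^k>4$, and let $n\ge k+3$. There are $P$ with $\rho(P)<\rho$, and $x\notin P$, for which Wolfe's algorithm takes at least $2^m-1$ cycles, where $m=\lfloor(n-1)/(k+2)\rfloor$.*

*Proof:* Choose $\gamma\in(1,\rho)$ with $\gamma^k>4$. Let $\omega_1>0$ be small and $\omega_{j+1}=\gamma^k\omega_j/4$, so that the $\omega_j$ increase. Put $d_i=\theta^i$ and $f_0=2$. As before, $x\notin P$ and the algorithm starts at $v_0$. System (4) gives $\lambda=\zeta_0=1$.

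After index 0 place $m$ groups. Group $j$ consists of two indices $p_j,q_j$ followed by $k$ auxiliary indices. Any unused index has $f_i=0$.

The first auxiliary index of group $j$ has $f=(u_{p_j}+u_{q_j})/2-1$. Each subsequent one has $f$ equal to $\gamma$ times the $u$ of its predecessor. Denote by $w_j$ the $u$ of the last one, and put

$$f_{p_j}=1+\omega_jX_j,\qquad f_{q_j}=1-\omega_jX_j,\qquad X_1=1,\qquad X_{j+1}=1+\gamma w_j/\omega_{j+1}.$$

By (3), $\rho(P)\to\gamma$. As long as no auxiliary index belongs to $S$, system (4) gives

$$X_{j+1}=1+2(u_{p_j}+u_{q_j}-2)/\omega_j.\tag{5}$$

It will be shown by induction that at every corral each $X_j$ is $\pm1$, and each group is in one of two states.

- *On:* neither $p_j$ nor $q_j$ is in $S$. Their violations are $\pm\omega_j$, and $X_{j+1}=1$.
- *Off:* only the index with $f=1+\omega_j$ is in $S$. The other has violation $-\omega_j$, and $X_{j+1}=-1$.

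For small $\omega_1$, all other vertices outside the corral then have strictly negative violation. Initially every group is on.

The entering vertex belongs to the last group $j$ that is on. Its $u$ decreases from $1+\omega_j$ to 1. Hence group $j$ turns off, and $X_{j+1}$ moves monotonically from $1$ to $-1$. Earlier groups are unaffected.

Consider a group $i$ that is off while $X_i$ moves monotonically from one end of $[-1,1]$ to the other. Its member in $S$ has scaled weight $\omega_i|X_i|$ and is dropped when $X_i=0$. Until then, by (5), $X_{i+1}=1-2|X_i|$ increases from $-1$ to $1$. Afterwards $X_{i+1}$ stays equal to 1. Thus group $i$ turns on, and the same argument applies to group $i+1$.

All groups after $j$ are therefore turned on. The drops occur one at a time, and each occurs strictly before the end of the intended move. All decisions are thus given by strict inequalities, and they persist for small $\theta$.

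Read as binary digits, the states count down from $2^m-1$ to zero. ◁

Notice that $\rho$ may depend on $n$. The bound is superpolynomial whenever $(\rho-1)n/\log n\to\infty$.

## 4. A POLYNOMIAL BOUND

**THEOREM 4:** *For every $P\in\mathcal P$ and every $x\in R^n$, Wolfe's algorithm stops after $O(n^{29})$ cycles. The constant is absolute.*

The proof shows that $\delta$ cannot grow much, that it has only polynomially many orders of magnitude, and that it is halved in polynomially many cycles. Throughout, $\rho(P)\le1$.

A sequence of consecutive cycles is called a *regular run* if it can be described by a continuous piecewise linear path $(u,z,\lambda)$, with one unit of time per cycle, having the following properties.

(R1) $Mu+z$ is constant. Either $\lambda$ is constant, or $\|z\|_1=1$ at all integer times.

(R2) At each time there is a set $S$ of *held* indices, with signs $s_i$, such that $s_iu_i=\lambda$ and $s_iz_i\ge0$. An index leaves $S$ only when its $z_i$ is zero. At integer times $z$ vanishes off $S$.

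(R3) Each cycle has an entering vertex $\sigma v_k$, whose violation decreases monotonically from $\delta$ to zero. At the end of the cycle $\sigma z_k>0$, and $k$ joins $S$.

(R4) With $\eta$ and $h$ as in Section 2,

$$\dot u=-\alpha h+\dot\lambda\eta,\qquad \dot z=\alpha Mh-\dot\lambda M\eta,\qquad \alpha\ge0,\quad\dot\lambda\ge0 .$$

If $k$ is still held with the opposite sign, the terms in $\alpha$ are absent.

**LEMMA 2:** *Apart from at most two cycles, an execution consists of at most three regular runs, one of which may refer to a principal submatrix of $M$.*

*Proof:* During a move, the remaining old vertices keep a common value $\lambda$ of $(x-y,v)$, and the violation of the entering vertex decreases linearly toward zero. If $y'$ is the target of the move, then $\|y'-y\|^2=(x-y,y'-y)$ is this violation times the increase of the entering weight. That weight therefore increases. If the last old vertex is dropped, raise $\lambda$ with $u$ fixed until the violation is zero. This agrees with (R4) for empty $S$.

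Suppose first that $V$ contains no opposite vertices, and let $S$ index the old ones. The vector $\dot u-\dot\lambda\eta$ vanishes on $S$, and its image under $M$ vanishes off $S\cup\{k\}$. It thus equals $-\alpha h$, where $\alpha E(h)=\sigma\dot z_k>0$. Differentiating $\sum_Ss_iz_i+\sigma z_k=1$ gives

$$\dot\lambda E(\eta)=(1-\sigma\eta_k)\,\alpha E(h)\ge0 .$$

Suppose next that the entering vertex is opposite to an old one. Its violation is $-2\lambda$, so $\lambda$ is negative and increasing. While both are in $V$, one has $\dot u=\dot\lambda\eta$, with $\eta$ formed from all old vertices. By Lemma 1 (iv), $\sigma z_k$ is nondecreasing. Remove $k$ from $S$ when $z_k$ reaches zero, which happens before the opposite vertex can be dropped. From then on the preceding decomposition holds with $\alpha\ge0$. The cycle is thus regular unless it ends with both vertices in the corral.

In that exceptional case, $\lambda=u_k=0$ for as long as the pair survives. Deleting row and column $k$ gives a regular run with constant $\lambda$. After the cycle that breaks the pair, $\lambda\ge0$, so no opposite of a corral vertex enters again. ◁

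From now on a regular run is fixed.

**LEMMA 3:** *If $r$ is an integer time and $t\ge r$, then*

$$\delta(t)\le3n\delta(r),\qquad \|u(t)-u(r)\|_\infty\le3n\delta(r),\qquad \lambda(t)-\lambda(r)\le\delta(r).$$

*Proof:* Take $r=0$. For the last inequality it suffices to consider integer $t$ and nonconstant $\lambda$. If $\lambda(t)>\|u(0)\|_\infty$, then the sign vector $\chi$ of $g=u(t)-u(0)$ agrees with the signs of the nonzero $z_i(t)$. This gives the contradiction $0<(\chi,Mg)=(\chi,z(0))-1\le0$.

Call the vertex $sv_i$ *charged* when $sz_i>0$. The violation of a charged vertex is nonnegative and nonincreasing. For fixed $t$ and $0\le t'\le t$ put

$$\phi(t')=\|u(t)-u(t')\|_\infty-\lambda(t)+\lambda(t').$$

Every violation satisfies $\nu(t)-\nu(t')\le\phi(t')$.

*Claim.* If $\max\phi>0$, then some vertex charged at time $t$ had violation at least $\max\phi$ at an earlier time.

Let $t'<t$ be the last maximizer. Apply Lemma 1 (ii) to $g=u(t)-u(t')$, and put $s=\operatorname{sign}g_i$. Then $\phi(t')=\nu_{i,s}(t)-\nu_{i,s}(t')$ and $sz_i(t')>sz_i(t)$. If $sv_i$ were charged at $t'$, slightly later times would also be maximizers. Hence $sz_i(t)<0$, that is, $-sv_i$ is charged at $t$. The claim follows from

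$$\nu_{i,-s}(t')=\nu_{i,-s}(t)+\|g\|_\infty+\lambda(t)-\lambda(t')\ge\phi(t').$$

Order the vertices that are ever charged by the infima $t_1\le t_2\le\cdots$ of their charged times, and append the final time to this list. Let $D_j$ be the largest violation of the first $j$ vertices on $[0,t_{j+1}]$, with $D_0=0$. For $t\le t_{j+1}$ the claim gives $\phi\le D_j$, and hence $\delta(t)\le\delta(0)+D_j$.

Suppose that $D_{j+1}>\delta(0)+D_j$. Consider the first time $t$ at which one of the first $j+1$ vertices attains $D_{j+1}$. Then $t>t_{j+1}$. If that vertex had violation zero at an earlier time, the claim shows that $D_{j+1}$ was attained before $t$. Otherwise it is the entering vertex on an interval ending at $t$, and (R3) gives the same contradiction.

Thus $D_j\le j\delta(0)\le2n\delta(0)$ for all $j$. The first two inequalities follow. ◁

The *order* of a positive number $a$ is $\lfloor\log_2a\rfloor$. A lemma of Goemans, published in [11], states that if $c\in R^p$ and $\chi_1,\dots,\chi_q\in\{-1,0,1\}^p$ satisfy $0<(\chi_{j+1},c)\le\frac12(\chi_j,c)$ for all $j<q$, then $q=O(p\log p)$. Hence, for fixed $c$, the positive numbers $(\chi,c)$ have $O(p\log p)$ orders.

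Note also that, by (2), for each nonzero $\chi\in\{-1,0,1\}^n$ the number $E(\chi)$ is within a factor $4n^2$ of some edge weight.

**LEMMA 4:** *The values of $\delta$ at the beginnings of the cycles have $O(n^3\log^2n)$ orders.*

*Proof:* Mark with a star the quantities at the end of the run. At the beginning of a cycle put $e=u-u^*$ and $\mu=\lambda^*-\lambda$. By Lemma 3, $\|e\|_\infty\le3n\delta$ and $0\le\mu\le\delta$. Moreover

$$\nu_{i,s}=se_i+\mu+\nu^*_{i,s}.$$

The held vertices and the entering one thus have $|\nu^*|\le5n\delta$. If one of them has $|\nu^*|\ge\delta/(16n)$, then $\delta$ is within a factor $16n$ of one of $2n$ fixed numbers. This accounts for $O(n\log n)$ orders.

Otherwise the entering vertex gives $\|e\|_\infty\ge15\delta/16-\mu$. If $\mu>0$, there is a held vertex by (R1), and it gives $\|e\|_\infty\ge\mu-\delta/16$. In every case $\|e\|_\infty\ge7\delta/16$.

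Take a cut $\chi$ of $e$ of width at least $7\delta/(16n)$. The numbers $s_ie_i$, $i\in S$, lie within $\delta/(16n)$ of $-\mu$. Therefore either $\chi$ vanishes on $S$, or $\chi=-s$ on $S$ and $\mu>0$. By (R1), $(\chi,z)$ is $0$ or $-1$.

The positive number $(\chi,Me)=(\chi,z^*)-(\chi,z)$ thus has one of $O(n\log n)$ orders. By Lemma 1 (i), $\delta$ is within a factor $6n$ of $(\chi,Me)/E(\chi)$. Since there are at most $n^2$ edge weights, the conclusion follows. ◁

A *stage* begins with a cycle and continues until $\delta$, at an integer time, is at most half its initial value, or until the run ends.

**LEMMA 5:** *A stage contains $O(n^{25})$ cycles.*

*Proof:* Rescale $(u,z,\lambda)$ so that initially $\delta=2$. Every cycle of the stage then begins with $\delta>1$. By Lemma 3, $\delta\le6n$, the vector $u$ stays within $6n$ of its initial value $u^0$ in the maximum norm, and $\lambda$ increases by at most 2.

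After discarding at most 32 cycles, the stage splits into at most 33 pieces, in each of which $\lambda$ increases by at most $1/16$. It suffices to consider one piece.

For a cycle $r$ with entering index $k$, integrate over the cycle and put

$$a_r=\int\alpha\,dt,\qquad q_r=\int\alpha E(h)\,dt .$$

The number $q_r>0$ is the final value of $|z_k|$. The entering violation $\nu$ satisfies $\dot\nu=-\alpha-(1-\sigma\eta_k)\dot\lambda$. Hence $1/2\le a_r\le6n$, and $\nu$ is at least the remaining part of $\int\alpha$. Since $S$ shrinks during the cycle, $E(h)$ is nonincreasing. Its final value is therefore at most $2q_r$. Chebyshev's integral inequality gives

$$\int\nu\,\alpha E(h)\,dt\ge a_rq_r/2\ge q_r/4.\tag{6}$$

*Step 1: two estimates for a set of indices.* For a set $K$ of indices, let $\partial K$ be the total weight of the edges leaving $K$, and let $Z_K=\sum_K|z_i|$. Consider $N$ consecutive cycles, from time $t_1$ to time $t_2$. Let $Q_K$ be the sum of $q_r$ over those whose entering index is in $K$.

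By (R4) and Lemma 1 (iv), $\frac d{dt}|z_i|\le\alpha|(Mh)_i|$. The sum $\sum_K|(Mh)_i|$ is at most $2E(h)$ by Lemma 1 (iii). If $k\notin K$, summing Lemma 1 (v) over $K$ shows that it is at most $\partial K$. Hence

$$\sum_{i\in K}\int\Big(\frac d{dt}|z_i|\Big)^+dt\le2Q_K+6nN\,\partial K.\tag{7}$$

By (R2) and (6),

$$Q_K/4\le\int\Big(\sum_Ku_i\dot z_i-\lambda\dot Z_K\Big)dt .$$

Write $u=u(t_1)+w$ and $\lambda=\lambda(t_1)+\lambda'$, and split the integral into three parts.

- The constant terms contribute $\sum_Ku_i(t_1)z_i(t_2)-\lambda(t_1)Z_K(t_2)\le6nZ_K(t_2)$.
- In the term containing $w$, substitute $\dot z=-M\dot w$. The principal block of $M$ on $K$ contributes a nonpositive amount. The rest is at most $84n^2N\,\partial K$, since $\|w\|_\infty\le12n$ and $\int\|\dot w\|_\infty\le7nN$.
- After integration by parts, the term containing $\lambda'$ is at most $\frac1{16}\max Z_K$. By (7), this is at most $\frac1{16}(Z_K(t_1)+2Q_K+6nN\,\partial K)$.

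Consequently

$$Q_K\le Z_K(t_1)+48nZ_K(t_2)+700n^2N\,\partial K.\tag{8}$$

*Step 2: the possible sizes of $q_r$.* Let $H=\int\alpha h\,dt$ over cycle $r$. Then $\|H\|_\infty=\sigma H_k=a_r$ and $\|MH\|_1\le2q_r$. Moreover $H$ vanishes on the indices held throughout the cycle.

A cut $\chi$ of $H$ of width at least $1/(2n)$ satisfies $E(\chi)\le4nq_r$. At the end of the cycle $(\chi,z)=q_r$. Since $z-z^0=-M(u-u^0)$, where $z^0$ is the initial value in the stage,

$$|q_r-(\chi,z^0)|\le12nE(\chi).$$

So $q_r$ is within a factor $24n$ of $E(\chi)$ or within a factor 2 of $(\chi,z^0)$. Thus every $q_r$ is within a factor $O(n^3)$ of one of $O(n^2)$ fixed numbers.

*Step 3: choice of a block.* Put

$$\Lambda=11200n^3,\qquad B=n^2\Lambda,\qquad \Gamma=96n^4B,\qquad \ell=33n^4\Gamma,\qquad m=cn^{12}.$$

Here $c$ is a sufficiently large absolute integer; in particular $m\ge8n^3B\ell/\Gamma$. Then $m\ell=O(n^{25})$. Suppose, for a contradiction, that the piece contains $m$ consecutive blocks of $\ell$ cycles.

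A *cluster* is a connected component, not containing $o$, of the graph of edges of weight greater than some $b\ge0$. Any two clusters are nested or disjoint, so there are at most $2n$ of them. Call a cluster $K$ *bad* in a block if no index of $K$ is held throughout the block and, over that block, $Q_K>\Lambda\ell\,\partial K$.

In such a block each $z_i$, $i\in K$, vanishes at some time. By (7), $Z_K\le3Q_K$ at the end of the block.

Suppose that $K$ is bad in $p$ blocks in which $Q_K$ has order $j$. Apply (8) from the end of the first to the end of the last. This gives

$$p\le7+288n+700n^2m\ell\,\partial K\,2^{-j}.$$

By Step 2 only $O(n^2\log n)$ orders occur, and each satisfies $2^{j+1}>\Lambda\ell\,\partial K$. Summing over $j$, the cluster is bad in at most $O(n^3\log n)+2800n^2m/\Lambda$ blocks.

Hence at most $O(n^4\log n)+m/2$ blocks have a bad cluster. In at most $m/16$ blocks does $\lambda$ increase by more than $1/m$. Fix a block in which neither happens.

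Let $A$ consist of $o$ and the indices held throughout this block. For $i\notin A$, let $b_i$ be the least $b\ge0$ such that no path of edges heavier than $b$ joins $i$ to $A$. Let $K_i$ be the corresponding cluster containing $i$. It is not bad, and $\partial K_i\le n^2b_i$. Therefore, over the block,

$$Q_{K_i}\le B\ell b_i.\tag{9}$$

If $b_i>0$, a path of at most $n$ edges, each of weight at least $b_i$, joins $i$ to $A$. If $b_i=0$, then $K_i$ is disconnected from the rest and contains no entering index, so $h_i=0$ throughout.

An index held since the beginning of the block leaves $S$ in at most $n$ cycles. Choose an interval $J$ of at least $\ell/(4n)$ cycles of the block in which this does not happen. Let $U$ be the set of indices $i\notin A$ that have $b_i>0$ and are not held from the beginning of the block to the end of $J$. During $J$, the vector $h$ vanishes off $U$.

*Step 4: the effect of $\lambda$.* Let $i\in U$ be held at some time in $J$. Its present stay in $S$ began during the block. Put $\beta=2B\ell b_i$.

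Consider any index of $K_i$ that entered during the block, and the final $h$ of its cycle. This vector has modulus 1 at that index and vanishes on the other indices then held. By (9), it has $E(h)\le\beta$.

Let $K'\subset K_i$ be the component of $i$ in the graph of edges heavier than $n\beta$. It contains no other held index. Otherwise the vector $h$ of the more recently entered of the two would fall in modulus from 1 to 0 along fewer than $n$ such edges. By (2) and the Cauchy–Schwarz inequality, this would give $E(h)>\beta$.

Now take the vector $h$ belonging to $i$ and set it to zero outside $K'$. The result $f$ vanishes on $S\setminus\{i\}$, and $E(f)\le\beta+\partial K'\le2n^3\beta$. By Lemma 1 (iv),

$$s_i(M\eta)_i\le8n^3B\ell b_i\le m\Gamma b_i.\tag{10}$$

*Step 5: counting the cycles of $J$.* Let $\tau_i(t)$ be the integral of $\alpha|h_i|$ from the beginning of $J$ to $t$. By (R4) and Lemma 1 (v),

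$$(\Delta\dot\tau)_i\le\frac d{dt}|z_i|+\dot\lambda\,|(M\eta)_i| .$$

Since $\lambda$ increases by at most $1/m$, inequality (10) gives

$$(\Delta\tau(t))_i\le|z_i(t)|+\Gamma b_i\qquad(i\in U,\ t\in J).\tag{11}$$

Call a cycle of $J$ with entering index $k$ *heavy* if $q_r>\Gamma b_k$. By (9) there are at most $nB\ell/\Gamma$ heavy cycles. Let $W(t)$ be the integral of $\alpha$ over them up to time $t$. Then

$$W\le6n^2B\ell/\Gamma=\ell/(16n^2).$$

Put $\psi_i=\max_{t\in J}(\tau_i(t)-W(t))$. The vector $\psi$ is nonnegative and vanishes off $U$.

If $\psi_i>0$, let $t$ be the first time at which it is attained. Then $|z_i(t)|\le\Gamma b_i$. Indeed, otherwise $i$ would be held, or entering in a heavy cycle, just before $t$, and $\tau_i-W$ would not be increasing there. Since $\tau_i(t)-\tau_j(t)\ge\psi_i-\psi_j$ for every $j$, including $o$, inequality (11) yields

$$(\Delta\psi)_i\le2\Gamma b_i .$$

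This also holds for $i\in U$ with $\psi_i=0$, because then $(\Delta\psi)_i\le0$.

Every index of $U$ is connected to the complement of $U$. For $i\in U$ there is therefore a unique vector $G^i$ that vanishes off $U$ and satisfies $\Delta G^i=e_i$ on $U$. The maximum principle gives $0\le G^i\le G^i_i$. Using the path from $i$ to $A$,

$$G^i_i=\sum_{\rm edges}c_{jl}(G^i_j-G^i_l)^2\ge b_i(G^i_i)^2/n .$$

Thus $G^i\le n/b_i$. By the maximum principle again, $\psi\le\sum_{i\in U}2\Gamma b_iG^i\le2n^2\Gamma$.

Each cycle of $J$ adds at least $a_r\ge1/2$ to $\sum_i\tau_i$. At the end of $J$, therefore,

$$\frac{\ell}{8n}\le\sum_i\tau_i\le2n^3\Gamma+\frac{\ell}{16n}.$$

This gives $\ell\le32n^4\Gamma$, contrary to the choice of $\ell$. ◁

*Proof of Theorem 4:* Divide each regular run into successive stages. Their initial values of $\delta$ have distinct orders, so by Lemma 4 there are $O(n^3\log^2n)$ stages. Lemmas 2 and 5 give $O(n^{28}\log^2n)$ cycles in all. ◁

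### Remarks on the bounds

The insertion rule is essential in Theorem 4. In the proof of Theorem 3, omit the auxiliary indices, define $X_{j+1}$ by (5), and take $\omega_{j+1}=\omega_j/5$. By (3) the ratio tends to $4/5$, so the polytope belongs to $\mathcal P$. If the vertex of largest index among those of positive violation is inserted, the same count takes $2^{\lfloor(n-1)/2\rfloor}-1$ cycles. Against this variant, the advantage of the fast projection method is exponential.

The sphere used for optimal smoothing in [1] has dominance ratio exactly 1 for $n\ge2$, so Theorem 4 applies to it. The example of Theorem 2 is a different member of $\mathcal P$. No attempt has been made to reduce the exponent 29, and the exact worst-case exponent on $\mathcal P$, which is at least 2, remains undetermined.
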